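# Robust Repositioning with a Large Fleet: The Price of Uncorrelated Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition:** We ask how fast the worst-case long-run cost of a vehicle sharing system falls with the fleet size $C$ when only the support, means and covariances of demand are known. The setting is the model of He, Hu and Zhang (2020) with stationary data, metric repositioning costs and their condition on lost sales penalties. Demand is bounded and does not grow with $C$.

**Academic/Practical relevance:** Large-fleet guarantees usually rest on independent demand, whereas a moment ambiguity set can only say that demand is uncorrelated over time. We determine what this difference costs.

**Methodology:** We reduce the multi-region problem to a game that does not involve $C$. The upper bound comes from a policy that assigns a sub-fleet to each time lag. The lower bound comes from a bounded demand process with exactly zero autocorrelation.

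**Results:** For temporally uncorrelated demand whose covariances are attainable inside the support, the optimal cost exceeds the fluid cost by $(\kappa+o(1))\ln^2 C/(\pi^2C)$, where $\kappa$ is the value of the game. The constant is positive exactly when the fluid problem has more than one normalized dual solution, as it does in every balanced network. We find $\kappa$ in closed form for two regions and bound it within a factor $N/2$ for $N$ regions. In a balanced 2-region system, the worst uncorrelated demand costs $(1+o(1))(\ln C/\pi)^2$ times as much as independent demand.

**Managerial implications:** In a balanced network, no autocorrelation estimate can certify the $1/C$ cost that independence predicts. If temporal dependence is restricted only through system-wide demand, the worst-case cost does not tend to zero at all.

*Key words*: fleet repositioning; fleet size; distributionally robust optimization; uncorrelated demand; Rademacher–Menshov inequality.

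---

## 1. Introduction

One-way trips carry shared vehicles away from the places where they will next be needed. An operator can pay staff to bring them back, or it can own enough vehicles to wait until customers do so. Waiting cannot remove a systematic imbalance, but it can absorb random fluctuations. How well it works depends on how those fluctuations accumulate over time.

He, Hu and Zhang (2020) describe this dependence through second moments. Their basic ambiguity set bounds the variance of system-wide demand over every time window, and an extension adds bounds on all pairwise covariances. In a case study with three periods per day, they vary the fleet size and the covariance information in separate experiments. This suggests a question that joins the two: *what is a large fleet worth when covariances are all that the firm knows?*

Suppose that mean flows are balanced. With independent demand, the fleet takes about $C^2$ periods to drift a distance of order $C$, so the cost per period is of order $1/C$. Uncorrelated demand has the same variance over every window, and one might expect the same cost. We show that the worst case is of order $\ln^2 C/C$, and we identify the leading constant. The intuition is that there are about $\ln C$ time scales between $C$ and $C^2$ periods. Covariances limit the fluctuation at each scale, but they do not prevent all scales from peaking together.

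Section 3 states the model and two benchmarks. Section 4 gives the main theorem for any fixed number of regions, balanced or not, together with a policy and a demand process whose costs match to leading order. Section 5 shows that the effect persists when the imbalance is of order $C^{-\beta}$, and it treats window variance bounds that allow temporal correlation. All proofs are in the Appendix.

## 2. Literature Review

Benjaafar et al. (2022) characterize optimal repositioning when the demand distribution is known, and Jiang et al. (2025) study learning from censored demand. He et al. (2020) introduce the robust model used here, building on the partial cross moments and lifted decision rules of Bertsimas et al. (2019). Later work on such models gives conditions under which decision rules are optimal (Georghiou et al. 2025). We study the optimal value over all non-anticipative policies.

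A second stream relates performance to fleet size. With Poisson arrivals and zero travel times, static pricing attains a fraction $C/(C+N-1)$ of the optimum (Waserhole and Jost 2016, Banerjee et al. 2022). Elmachtoub and Shi (2026) obtain the tight guarantee for every $C$ and $N$. These losses of order $1/C$ are derived for independent arrivals. In queueing, Whitt and You (2018) build approximations from the variance of cumulative input, while Hajek and He (1998) show that inputs with equal means and autocorrelations can behave very differently. We are not aware of an earlier determination of the worst-case large-fleet rate, or of its constant, under covariance information.

The closest mathematical work concerns orthogonal series. The Rademacher–Menshov theorem bounds the largest partial sum of orthogonal variables at the cost of a logarithmic factor. Menshov showed that this factor is necessary, even for uniformly bounded systems; see Kashin and Saakyan (1989), and Chobanyan et al. (2006) on the constant. Lewko and Lewko (2012) extend the bound to the square variation. Their inequality would give the order of our upper bound for a balanced network with uncorrelated demand, but not its constant.

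We borrow several ideas from this literature. The square-root factorization of the summation operator, which is the source of the constant $1/\pi$, appears in Bennett (1977) and Fichtenberger et al. (2023). Logarithmic peaks, and the completion of a system to an orthogonal one, go back to Menshov and Schur (see Kashin and Saakyan 1989). Our auxiliary game is a form of convex body chasing (Friedman and Linial 1993). The main new step is a reduction that turns the factorization into an online policy in several dimensions without losing a constant factor.

## 3. Fleet Repositioning Problem

There are $N\ge2$ regions and a divisible fleet of size $C$. We write $\Delta$ for the unit simplex, $\mathcal H=\{u\in\mathbb R^N:\mathbf 1'u=0\}$, and $|\cdot|$ for the Euclidean norm. The letter $K$ denotes positive constants that may change from line to line. They never depend on $C$, on the horizon $T$, or on the distribution chosen from an ambiguity set.

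In period $t$, the firm moves the fleet from $x_t$ to $y_t\in C\Delta$, knowing the demands $d_1,\dots,d_{t-1}$. It then serves $w_t=d_t\wedge y_t$ and pays $\bar p'(d_t-w_t)$ for lost sales. A fraction $\alpha_{ij}$ of the trips from region $i$ end in region $j$, so
$$x_{t+1}=y_t+Bw_t,\qquad B=\alpha'-I.$$
Moving a vehicle from $i$ to $j\ne i$ costs $s_{ij}>0$, and $s_{ii}=0$.

**Assumption 1.** *The stochastic matrix $\alpha$ is irreducible, $s$ satisfies the triangle inequality, and $\bar p_i\ge\sum_j\alpha_{ij}s_{ji}$ for all $i$.*

The last condition is that of Lemma 1 in He et al. (2020). By irreducibility, $B$ maps onto $\mathcal H$ and its kernel is spanned by a positive vector. By the triangle inequality, vehicles can be sent directly from surplus to deficit regions, so no region ships more than it holds. Linear programming duality then gives the repositioning cost as $W(y_t-x_t)$, where
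$$W(u)=\max_{\phi\in P}\phi'u,\qquad P=\{\phi\in\mathcal H:\phi_j-\phi_i\le s_{ij}\ \text{for all } i,j\}.$$

Every demand distribution that we consider has $\mathbb E d_t=\mu$ and keeps $d_t$ in a fixed bounded open box $(\underline d,\bar d)\subset\mathbb R^N_+$. Offsetting the mean flow requires the move $b=-B\mu$, at the *fluid cost* $W(b)$. The network is *balanced* if $b=0$.

Let $P^*$ be the set of maximizers of $\phi'b$ over $P$. Fix any $\phi^0\in P^*$ and define
$$\widetilde W(v)=W(b+v)-W(b)-(\phi^0)'v,\qquad D(v)=\max_{\phi\in P^*}(\phi-\phi^0)'v .$$
Both functions are Lipschitz, and $D$ is nonnegative and sublinear. With $\xi_t=d_t-\mu$, we describe a policy by the corrections $v_t$ in
$$y_{t+1}=y_t+B\xi_t+v_t. \tag{1}$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) For some $r_0>0$, we have $D(v)\le\widetilde W(v)\le D(v)+K(|v|-r_0)^+$ on $\mathcal H$.*

*(ii) The expected cost of any policy over $T$ periods is at least $TW(b)+\sum_{t\le T}\mathbb E\widetilde W(v_t)-KC$. If $y_t\ge\bar d$ for all $t$, it is at most $TW(b)+\sum_{t\le T}\mathbb E\widetilde W(v_t)+KC$.*

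*Proof:* See Appendix A.1.

### 3.1. Ambiguity Sets

Covariance information is given by a set $\mathcal G$ of positive semidefinite matrices, which may be a single matrix. We write $\theta(\Lambda)=\max_{\Gamma\in\mathcal G}\operatorname{tr}(\Lambda\Gamma)$.

**Assumption 2.** *The set $\mathcal G$ is compact and convex and contains a positive definite matrix. Each $\Gamma\in\mathcal G$ is the covariance matrix of a distribution on $(\underline d,\bar d)$ with mean $\mu$.*

The second part holds if $\mu_i\pm\sqrt{N\Gamma_{ii}}\in(\underline d_i,\bar d_i)$ for all $i$ and $\Gamma$. To see this, take $\mu\pm\sqrt N\,\Gamma^{1/2}e_j$ with a uniform sign and a uniform index $j$.

We consider three nested sets $\mathbb I\subset\mathbb U\subset\mathbb V$ of distributions of $(d_1,d_2,\dots)$.

- In $\mathbb I$, demands are independent and identically distributed, with covariance matrix in $\mathcal G$.
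- In $\mathbb U$, demands have a common covariance matrix in $\mathcal G$, and $\operatorname{Cov}(d_k,d_t)=0$ for $k\neq t$.
- In $\mathbb V$, the demand vector summed over any $h$ consecutive periods has covariance matrix $\preceq h\Gamma$ for some $\Gamma\in\mathcal G$.

The basic set $\mathbb F$ of He et al. (2020) requires $\operatorname{Var}(d_{it})\le\sigma_i^2$ and $\operatorname{Var}(\sum_{l=k}^t\mathbf 1'd_l)\le\gamma_{kt}^2$. Their set $\mathbb F_2$ adds upper bounds on pairwise covariances. Suppose these bounds are $\nu_{ij}\ge 0$ within a period and $0$ across periods, and that $\gamma_{kt}^2=(t-k+1)\gamma^2$. Summing covariances over a window shows that $\mathbb U\subset\mathbb F_2\subset\mathbb V$ for
$$\mathcal G=\{\Gamma\succeq0:\ \Gamma_{ii}\le\sigma_i^2,\ \ \Gamma_{ij}\le\nu_{ij}\ (i\ne j),\ \ \mathbf 1'\Gamma\mathbf 1\le\gamma^2\}.$$

For an ambiguity set $\mathbb A$, the *excess cost* is
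$$\mathcal E(C,\mathbb A)=\inf_{\text{policies}}\ \sup_{\mathbb P\in\mathbb A}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E_{\mathbb P}\big[W(y_t-x_t)+\bar p'(d_t-w_t)\big]-W(b).$$
It is nonnegative by Lemma 1. Unless stated otherwise, limits are taken as $C\to\infty$ with all other data fixed.

### 3.2. Two Benchmarks in a Balanced System

**Proposition 1.** *Suppose Assumption 1 holds and $b=0$.*

*(i) Under Assumption 2, $\mathcal E(C,\mathbb I)=\Theta(1/C)$. If $N=2$, then*
$$\mathcal E(C,\mathbb I)\sim\frac{(s_{12}+s_{21})\sigma^2}{2C},$$
*where $\sigma^2$ is the largest variance of $\alpha_{12}d_{1t}-\alpha_{21}d_{2t}$ that $\mathcal G$ allows.*

*(ii) If all $\sigma_i>0$, then $\inf_C\mathcal E(C,\mathbb F)>0$ for any bounds $\gamma_{kt}\ge0$.*

*Proof:* See Appendix A.2.

Part (ii) holds because a lasting shift of demand from one region to another leaves the system-wide total unchanged. The sets between $\mathbb U$ and $\mathbb V$ exclude such shifts.

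## 4. Distributionally Robust Cost of a Large Fleet

### 4.1. An Auxiliary Game and the Main Result

Consider a fleet of size one that faces *requests* $z_1,z_2,\ldots\in\mathbb R^N$. After seeing $z_k$, the firm chooses a *position* $a_k$ with $a_k+Bz_k\in\Delta$ and pays $D(a_k-a_{k-1})$. A request represents a temporary deviation of cumulative demand. The position is where the vehicles would be if that deviation were undone.

We call a matrix $\Lambda\succeq0$ *admissible* if there is a continuous function $\Phi\ge0$ on $\{a:\mathbf 1'a=1\}$ such that
$$\min_{\tilde a\in\Delta-Bz}\{D(\tilde a-a)+\Phi(\tilde a)\}\le\Phi(a)+z'\Lambda z\qquad\text{for all } a,z. \tag{2}$$
Choosing a minimizer measurably at each step gives an online rule with
$$\sum_{k\le M}D(a_k-a_{k-1})\le\Phi(a_0)+\sum_{k\le M}z_k'\Lambda z_k \tag{3}$$
for every request sequence and every $M$. The value of the game is
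$$\kappa=\inf\{\theta(\Lambda):\Lambda\text{ admissible}\}.$$

To estimate it, let $\operatorname{osc}(g)=\max_ig_i-\min_ig_i$ and
$$\kappa_0=\inf\Big\{\theta(\Lambda):\ \Lambda\succeq0,\ \ \Lambda\succeq\frac{B'gg'B}{2\operatorname{osc}(g)}\ \text{ for all nonzero } g\in P^*-P^*\Big\}.$$

**Proposition 2.** *Under Assumptions 1 and 2, $\kappa_0\le\kappa\le(N/2)\kappa_0<\infty$. Moreover, $\kappa>0$ if and only if $P^*$ has more than one point. If $P^*$ is a segment whose endpoints differ by $g\ne0$, then*
$$\kappa=\max_{\Gamma\in\mathcal G}\frac{g'B\Gamma B'g}{2\operatorname{osc}(g)}.$$

*Proof:* See Appendix A.3.

A balanced network has $P^*=P$, and hence $\kappa>0$. We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathbb U\subset\mathbb A\subset\mathbb V$. Then*
$$\mathcal E(C,\mathbb A)=\big(\kappa+o(1)\big)\frac{\ln^2C}{\pi^2C}. \tag{4}$$
*The upper bound is achieved by policies that never lose a sale. For each large $C$, the lower bound holds under a single distribution in $\mathbb U$, even if the firm knows that distribution. If $P^*$ is a single point, then $\mathcal E(C,\mathbb A)=O(1/C)$.*

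*Proof:* See Appendix A.9, which combines the results of Sections 4.2 and 4.3.

In particular, $\kappa$ does not depend on the choice of $\phi^0$. The leading term is also unaffected by the support and the penalties, as long as the assumptions hold. Since $\mathbb U$ and $\mathbb V$ give the same answer, knowing that every autocovariance vanishes is worth no more, at this order, than knowing the window bounds that follow from it.

**Corollary 1.** *In a balanced 2-region system satisfying Assumptions 1 and 2,*
$$\mathcal E(C,\mathbb U)\sim\frac{(s_{12}+s_{21})\sigma^2}{2\pi^2}\,\frac{\ln^2C}{C},\qquad\frac{\mathcal E(C,\mathbb U)}{\mathcal E(C,\mathbb I)}\sim\Big(\frac{\ln C}{\pi}\Big)^2 .$$

*Proof:* See Appendix A.9.

Assumptions 1 and 2 remain in force for the rest of this section. We take $C$ large and write $L=\ln C$. We also fix a parameter $\beta\in(0,1]$, which equals $1$ except in Section 5.1.

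### 4.2. The Sub-Fleet Policy

Set
$$\varepsilon=L^{-1/4},\qquad m=\varepsilon C,\qquad n=C^{1+\beta}.$$
A reserve will absorb fluctuations faster than $m$ periods. Those slower than $n$ periods will be offset as they occur. The scales in between determine the leading cost.

Let $\xi_t=0$ for $t\le0$. For $h>1$, put $\rho_h=1-1/h$ and define the moving average $\bar\xi^h_t=h^{-1}\sum_{j\ge0}\rho_h^{\,j}\xi_{t-j}$. Its recursion gives
$$\sum_{l\le t}(\xi_l-\bar\xi_l^h)=(h-1)\bar\xi_t^h,\qquad|\bar\xi^h_t|\le K. \tag{5}$$
The intermediate part of cumulative demand is therefore
$$Z_t=\sum_{l\le t}(\bar\xi_l^m-\bar\xi_l^n)=\sum_{j\ge0}(\rho_n^{j+1}-\rho_m^{j+1})\xi_{t-j}.$$
We split this filter into two equal factors. Define $c_j$, $S$ and $\eta_t$ by
$$\sum_{j\ge0}c_jx^j=\Big(\frac{\rho_n-\rho_m}{(1-\rho_mx)(1-\rho_nx)}\Big)^{1/2},\qquad S=\sum_{j\ge0}c_j^2,\qquad\eta_t=\sum_{j\ge0}c_j\xi_{t-j}.$$
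The fraction under the root is the generating function of $\rho_n^{j+1}-\rho_m^{j+1}$, so $Z_t=\sum_jc_j\eta_{t-j}$.

**Lemma 2.** *(i) The sequence $(c_j)$ is positive, decreasing and convex. It satisfies $(j+1)c_j^2\le1$ and $S\le\pi^{-1}\ln(n/m)+K$.*

*(ii) For every $\mathbb P\in\mathbb V$ and $\Lambda\succeq0$,*
$$\mathbb E|\bar\xi^h_t|^2\le K/h,\qquad\sum_{t\le T}\mathbb E\,\eta_t'\Lambda\eta_t\le S\,\theta(\Lambda)\,T.$$

*Proof:* See Appendix A.4.

We would like a separate sub-fleet to handle each term $c_j\eta_{t-j}$. Done directly, this would charge each $\eta_t$ repeatedly as it passes through the lags. We instead assign each $\eta_t$ to one lag and leave it there until it is overwritten.

Given review times $0=t_0<t_1<\cdots$ with gaps $\delta_k=t_k-t_{k-1}$, define *registers* by $R_0(j)=0$ and
$$R_k(j)=\begin{cases}\eta_{t_k-j},&0\le j<\delta_k,\\ R_{k-1}(j),&j\ge\delta_k.\end{cases}$$
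Each $\eta_t$ is written at most once. The sum $Y_k=\sum_jc_jR_k(j)$ stands in for $Z_{t_k}$. The next lemma shows that the error has small total variation, with a bound that does not involve $S$.

**Lemma 3.** *Let $\mathrm{err}_k=(Y_k-Z_{t_k})-(Y_{k-1}-Z_{t_{k-1}})$ and $\|\eta\|^2=\sum_{t\le T}|\eta_t|^2$. For every demand path and any review times $t_1<\dots<t_M\le T$,*
$$\sum_{k\le M}|\mathrm{err}_k|\le4\sqrt M\,\|\eta\|,\qquad\sum_{k\le M}|Y_k-Y_{k-1}|\le2\sqrt{SM}\,\|\eta\|.$$

*Proof:* See Appendix A.5.

Fix an admissible $\Lambda$ and its rule. Let $\ell=\lceil2(1+\|B\|)C/r_0\rceil$, and let $K_1$ be a sufficiently large constant. The *sub-fleet policy* has four parts.

1. **Reviews.** Let $f_t=Z_t-Z_{t-1}$ if this increment has norm above $\varepsilon C/\ell$, and let $f_t=0$ otherwise. Put $\hat Z_t=Z_t-\sum_{l\le t}f_l$. Review $k$ takes place at the first $t_k>t_{k-1}$ with $|\hat Z_{t_k}-\hat Z_{t_{k-1}}|\ge\varepsilon C$. It follows that $\delta_k\ge\ell$.

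2. **Sub-fleets.** Each region has a reserve of $K_1\varepsilon C$ vehicles. The remaining $C'=(1-NK_1\varepsilon)C$ vehicles form sub-fleets of sizes $C_j=C'c_j^2/S$ for $j\ge0$. Each sub-fleet runs its own copy of the rule, starting from $a_0(j)=\mathbf 1/N$.

3. **Targets.** If register $j$ is written at review $k$, sub-fleet $j$ receives the request $c_jR_k(j)/C_j$ and responds with $a_k(j)$. Otherwise $a_k(j)=a_{k-1}(j)$. Set
$$q_k=\sum_jC_ja_k(j)+BY_k\in C'\Delta,\qquad u_k=q_k-q_{k-1}-B(\hat Z_{t_k}-\hat Z_{t_{k-1}}).$$

4. **Repositioning.** Start from $y_1=K_1\varepsilon C\mathbf 1+q_0$ and follow (1) with
$$v_t=-B(\bar\xi^n_t+f_t)+\sum_{k\ge1}\frac{u_k}{\ell}\,1\{t_k\le t<t_k+\ell\}. \tag{6}$$

Spreading $u_k$ over $\ell$ periods makes each installment small enough to be priced by $D$.

**Proposition 3.** *The sub-fleet policy satisfies $y_t\ge\bar d$ and $|u_k|/\ell\le r_0$. For every $\mathbb P\in\mathbb V$ and every $T$,*
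$$\mathbb E\sum_{t\le T}|f_t|\le\frac{KTL^{1/2}}{C},\qquad\mathbb E\sum_{k\ge1:\,t_k\le T}D(u_k)\le KC+\frac TC\Big(\frac{\beta^2\theta(\Lambda)L^2}{\pi^2}+KL^{7/4}\Big).$$

*Proof:* See Appendix A.6.

### 4.3. The Worst-Case Demand

A *program* is a finitely supported distribution of requests $(z_1,\dots,z_M)$, preceded by $z_0=0$. Its *value* is the minimum of $\mathbb E\sum_{k=1}^MD(a_k-a_{k-1})$ over positions $a_k\in\Delta-Bz_k$, $0\le k\le M$, where $a_k$ depends only on $z_1,\dots,z_k$. Its *moment matrix* is $\Theta=\sum_k\mathbb Ez_kz_k'$.

**Lemma 4.** *If $0<\kappa_1<\kappa$, then there are $\tau>0$, a positive definite $\Gamma\in\mathcal G$, and a program with $\Theta\preceq\tau\Gamma$ and value at least $\kappa_1\tau$.*

*Proof:* See Appendix A.7.

We turn request $z_k$ into a temporary peak $Cz_k$ of cumulative demand. The peak rises and falls logarithmically in time. At any frequency, it then uses no more variance than a permanent jump of about $\pi Cz_k/(\beta L)$ would. Bounded noise is added to make all covariances exact.

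**Proposition 4.** *Let $0<\kappa_1<\kappa$. For large $C$ there is $\mathbb P\in\mathbb U$ that consists of independent, identically distributed blocks of length $T_0=\Theta(C^2/L^2)$. Each block contains disjoint random intervals $I_1,\dots,I_M$, possibly empty, of total length $O(C^{1+\beta}/L^3)$. Uniformly over policies and blocks,*
$$\frac1{T_0}\,\mathbb E\sum_{k=1}^MD\Big(\sum_{t\in I_k}v_t\Big)\ge\big(\beta^2\kappa_1-o(1)\big)\frac{L^2}{\pi^2C}.$$

*Proof:* See Appendix A.8.

## 5. Extensions

### 5.1. Extension: nearly balanced demand

Theorem 1 gives order $\ln^2C/C$ for a balanced network and $O(1/C)$ when the dual solution is unique. The transition between the two is gradual, because the leading term depends on the imbalance only through its logarithm.

**Theorem 2.** *Let Assumptions 1 and 2 hold at a mean $\mu^0$ with $B\mu^0=0$, and let $\kappa$ be the constant of this balanced network. Suppose the mean at fleet size $C$ is $\mu^0+C^{-\beta}\mu^1$, where $0<\beta\le1$ and $-\phi'B\mu^1$ has a unique maximizer over $P$. If $\mathbb U\subset\mathbb A\subset\mathbb V$ for this mean, then*
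$$\mathcal E(C,\mathbb A)=\big(\beta^2\kappa+o(1)\big)\frac{\ln^2C}{\pi^2C}.$$

*Proof:* See Appendix A.10.

For example, an imbalance of order $C^{-1/2}$ leaves one quarter of the balanced excess cost.

### 5.2. Extension: temporal correlation

He et al. (2020) observe autocorrelation in their trip data. Window bounds can allow for it, and then only their long-run growth rate matters.

**Theorem 3.** *Suppose Assumption 1 holds and $\mu\in(\underline d,\bar d)$. Let $\Gamma_1,\Gamma_2,\ldots$ be positive definite, with $\Gamma_h/h\to\Gamma\succ0$. Let $\mathbb A$ consist of all distributions with the given mean and support such that $\operatorname{Cov}(d_{t+1}+\dots+d_{t+h})\preceq\Gamma_h$ for all $t$ and $h$. Then (4) holds, with $\kappa$ computed for $\mathcal G=\{\Gamma\}$.*

*Proof:* See Appendix A.11.

## 6. Conclusion

In a balanced network satisfying our assumptions, the return on a large fleet depends on what is known about temporal dependence. The worst-case cost stays bounded away from zero when window bounds apply only to system-wide demand. It is of order $\ln^2C/C$ when regional demands are uncorrelated over time, and of order $1/C$ when they are independent over time.

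These results concern long horizons and fleets that are large relative to one period's demand. The relative error in our upper bound decays only like $(\ln C)^{-1/4}$, so we do not claim that (4) is accurate at current fleet sizes. We also have no closed form for $\kappa$ when $P^*$ has dimension two or more. Computing it efficiently and sharpening the error term remain open.

## References

Banerjee, S., D. Freund, T. Lykouris. 2022. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research* **70**(3).

Benjaafar, S., D. Jiang, X. Li, X. Li. 2022. Dynamic inventory repositioning in on-demand rental networks. *Management Science* **68**(11).

Bennett, G. 1977. Schur multipliers. *Duke Mathematical Journal* **44**(3).

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Science* **65**(2).

Chobanyan, S., S. Levental, H. Salehi. 2006. On the constant in Meńshov–Rademacher inequality. *Journal of Inequalities and Applications*, Article 68969.

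Elmachtoub, A. N., J. Shi. 2026. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Fichtenberger, H., M. Henzinger, J. Upadhyay. 2023. Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms. arXiv:2202.11205.

Friedman, J., N. Linial. 1993. On convex body chasing. *Discrete & Computational Geometry* **9**.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2025. On the optimality of affine decision rules in distributionally robust optimization. *Management Science*, doi:10.1287/mnsc.2023.00053.

Hajek, B., L. He. 1998. On variations of queue response for inputs with the same mean and autocorrelation function. *IEEE/ACM Transactions on Networking* **6**(5).

He, L., Z. Hu, M. Zhang. 2020. Robust repositioning for vehicle sharing. *Manufacturing & Service Operations Management* **22**(2).

Jiang, H., C. Sun, Z.-J. M. Shen. 2025. Spatial supply repositioning with censored demand data. arXiv:2501.19208.

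Kashin, B. S., A. A. Saakyan. 1989. *Orthogonal Series*. American Mathematical Society.

Lewko, A., M. Lewko. 2012. Estimates for the square variation of partial sums of Fourier series and their rearrangements. *Journal of Functional Analysis* **262**(6). arXiv:1106.0871.

Waserhole, A., V. Jost. 2016. Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics* **5**.

Whitt, W., W. You. 2018. Using robust queueing to expose the impact of dependence in single-server queues. *Operations Research* **66**(1).

---

## Appendix A: Proofs

### A.1. Proof of Lemma 1

(i) Every $\phi\in P^*$ gives $W(b+v)\ge W(b)+\phi'v$, so $\widetilde W\ge D$. The vertices of $P$ outside $P^*$ are strictly suboptimal at $b$, and they remain so at $b+v$ when $|v|$ is at most some $r_0>0$. On that ball, $\widetilde W=D$. The upper bound follows because $\widetilde W-D$ is Lipschitz.

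(ii) By (1) and the state equation,
$$b+v_t=(y_{t+1}-x_{t+1})-B(d_t-w_t).$$
Also $W(-Be_i)=W\big(\sum_j\alpha_{ij}(e_i-e_j)\big)\le\sum_j\alpha_{ij}s_{ji}\le\bar p_i$. Sublinearity of $W$ gives
$$W(b+v_t)\le W(y_{t+1}-x_{t+1})+\bar p'(d_t-w_t),$$
with equality if $y_t\ge\bar d$. Sum over $t\le T$. The right side differs from the total cost by $O(C)$. On the left, $\sum_t\mathbb E(\phi^0)'v_t=(\phi^0)'\mathbb E(y_{T+1}-y_1)=O(C)$, since $\mathbb E\xi_t=0$. □

### A.2. Proof of Proposition 1

Take $\phi^0=0$. Then $\widetilde W=W$, and $|v|/K\le W(v)\le K|v|$ on $\mathcal H$.

(i) Put $\tilde y_t=y_t-C\mathbf 1/N$ and $\hat y_t=\tilde y_t+B\xi_t$, so that $\tilde y_{t+1}=\hat y_t+v_t$. Independence gives $\mathbb E|\hat y_t|^2=\mathbb E|\tilde y_t|^2+\operatorname{tr}(B\Gamma B')$. Hence the long-run average of $\mathbb E(|\hat y_t|^2-|\tilde y_{t+1}|^2)$ is $\operatorname{tr}(B\Gamma B')$.

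Every policy satisfies
$$|\hat y_t|^2-|\tilde y_{t+1}|^2\le2|\hat y_t||v_t|\le2\big(C\sqrt{1-1/N}+K\big)|v_t|.$$
Now consider the policy that projects $\hat y_t$ onto the centered ball in $\mathcal H$ of radius $\varrho=C/\sqrt{N(N-1)}-K$. For large enough $K$ it keeps $y_t\ge\bar d$, and it satisfies $|\hat y_t|^2-|\tilde y_{t+1}|^2\ge2\varrho|v_t|$. Lemma 1 now gives $\mathcal E(C,\mathbb I)=\Theta(1/C)$.

For $N=2$, both radii equal $C/\sqrt2+O(1)$, and $\max_\Gamma\operatorname{tr}(B\Gamma B')=2\sigma^2$. The optimal worst-case average of $\mathbb E|v_t|$ is therefore asymptotic to $\sqrt2\sigma^2/C$. Apply Lemma 1 with $\phi^0$ the midpoint of $P$, for which $\widetilde W(v)=(s_{12}+s_{21})|v|/(2\sqrt2)$.

(ii) Choose a nonzero $z\in\mathcal H$ with $|z_i|\le\sigma_i$ and $\mu\pm z\in(\underline d,\bar d)$. Toss one fair coin and set $d_t=\mu+z$ for all $t$ or $d_t=\mu-z$ for all $t$. This distribution is in $\mathbb F$. Since $\ker B$ is spanned by a positive vector, $Bz\ne0$. By (1), $\sum_{t\le T}v_t=\mp TBz+O(C)$. Sublinearity gives $\mathcal E(C,\mathbb F)\ge\frac12[W(Bz)+W(-Bz)]>0$. □

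### A.3. Proof of Proposition 2

*Lower bound.* Let $\Lambda$ be admissible, and let $g=\phi-\psi\neq0$ with $\phi,\psi\in P^*$. Run the rule on $z_k=(-1)^kz$. Bound $D$ from below using $\phi$ at odd steps and $\psi$ at even steps:
$$\sum_{k\le M}D(a_k-a_{k-1})\ge(\psi-\phi^0)'(a_M-a_0)+\sum_{k\text{ odd}}g'(a_k-a_{k-1})\ge\frac M2\big(2g'Bz-\operatorname{osc}(g)\big)-O(1).$$
Letting $M\to\infty$ in (3) gives $z'\Lambda z\ge g'Bz-\operatorname{osc}(g)/2$. Applying this to all multiples of $z$ gives $z'\Lambda z\ge(g'Bz)^2/(2\operatorname{osc}(g))$. Hence $\kappa\ge\kappa_0$.

*Upper bound.* Let $\Lambda$ be feasible for $\kappa_0$. Fix $a^\circ\in\Delta$ and put $\Phi(a)=D(a^\circ-a)$. Then
$$D(\tilde a-a)+\Phi(\tilde a)-\Phi(a)\le D(\tilde a-a^\circ)+D(a^\circ-\tilde a)=\max_{g\in P^*-P^*}g'(\tilde a-a^\circ).$$
By the minimax theorem, the minimum of the right side over $\tilde a\in\Delta-Bz$ is
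$$\max_{g\in P^*-P^*}\{-g'Bz-\chi(g)\},\qquad\chi(g)=g'a^\circ-\min_ig_i.$$
The term $g=0$ contributes zero. If $\chi(g)>0$, then $-g'Bz-\chi(g)\le(g'Bz)^2/(4\chi(g))$.

For $a^\circ=\mathbf 1/N$, we have $\chi(g)\ge\operatorname{osc}(g)/N$, so $(N/2)\Lambda$ is admissible. If $P^*$ is a segment with direction $g$, let $a^\circ$ put mass $1/2$ on a largest and on a smallest coordinate of $g$. Then $\chi=\operatorname{osc}/2$ on $P^*-P^*$, so $\Lambda$ itself is admissible. In this case the least feasible matrix is $B'gg'B/(2\operatorname{osc}(g))$, which gives the formula.

Finally, $\kappa_0<\infty$ because $\operatorname{osc}$ is a norm on $\mathcal H$ and $P$ is bounded. If $P^*$ is a point, then $\kappa_0=0$. Otherwise $\kappa_0>0$, because $B'g\ne0$ for nonzero $g\in\mathcal H$ and $\mathcal G$ contains a positive definite matrix. □

### A.4. Proof of Lemma 2

(i) Let $\rho(\vartheta)=\frac12(\rho_m+\rho_n)+\frac12(\rho_n-\rho_m)\cos\vartheta\in(0,1)$. The standard integral
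$$\frac1\pi\int_0^\pi\frac{d\vartheta}{1-\rho(\vartheta)x}=\big((1-\rho_mx)(1-\rho_nx)\big)^{-1/2}$$
gives $c_j=\pi^{-1}\sqrt{\rho_n-\rho_m}\int_0^\pi\rho(\vartheta)^j\,d\vartheta$. So $(c_j)$ is positive, decreasing and convex, and it decays geometrically. Monotonicity gives
$$(j+1)c_j^2\le\sum_{i=0}^jc_ic_{j-i}=\rho_n^{j+1}-\rho_m^{j+1}\le1.$$

By Parseval's identity,
$$S=\frac1\pi\int_0^\pi\frac{\rho_n-\rho_m}{|1-\rho_me^{i\omega}|\,|1-\rho_ne^{i\omega}|}\,d\omega .$$
The numerator is at most $1/m$. On $[\pi/2,\pi]$, the integrand is at most $1$. On $[0,\pi/2]$, we have $|1-\rho_he^{i\omega}|\ge\max\{1/h,\sin\omega\}$, so the integrand is at most $\min\{n,\,1/\sin\omega,\,1/(m\sin^2\omega)\}$. Use these three bounds on $[0,1/n]$, $[1/n,1/m]$ and $[1/m,\pi/2]$ respectively. They contribute at most $1$, $\ln(n/m)+K$ and $1$.

(ii) We have
$$h\bar\xi^h_t=\sum_{l\ge1}h^{-1}\rho_h^{\,l-1}(\xi_{t-l+1}+\dots+\xi_t).$$
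This is an average of window sums with mean length $h$. Jensen's inequality gives $\mathbb E|h\bar\xi^h_t|^2\le h\theta(I)$.

For the second bound, replace $\xi_t$ by $0$ for $t>T$, which leaves $\eta_1,\dots,\eta_T$ unchanged. The sequence $A_l=\sum_jc_jc_{j+l}$ is convex and decays geometrically. As in Pólya's criterion,
$$A_l=\sum_{h\ge1}\lambda_h(h-l)^+,\qquad\lambda_h=A_{h-1}-2A_h+A_{h+1}\ge0.$$
Exactly $(h-|k-l|)^+$ integer intervals of length $h$ contain both $k$ and $l$. Writing $\xi(I)=\sum_{t\in I}\xi_t$, we obtain
$$\sum_{t\le T}\eta_t'\Lambda\eta_t\le\sum_{k,l}A_{|k-l|}\,\xi_k'\Lambda\xi_l=\sum_h\lambda_h\sum_{|I|=h}\xi(I)'\Lambda\,\xi(I). \tag{7}$$
Each inner term has expectation at most $\theta(\Lambda)|I\cap[1,T]|$, and these lengths sum to $hT$. Since $\sum_hh\lambda_h=A_0=S$, the bound follows. □

### A.5. Proof of Lemma 3

Fix $1\le t\le t_M$. The entry $\eta_t$ is written at the first review $t_k\ge t$, into register $j=j(t)=t_k-t$. It survives later gaps of length at most $j$. It is erased at the end of the first later gap longer than $j$.

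Consider reviews up to $M$ only. Let $h_t$ be the total length of the gaps that $\eta_t$ survives, and put $U_t=c_j-c_{j+h_t}$. Put $V_t=c_{t_{k^*}-t}$ if the entry is erased at review $k^*$, and $V_t=0$ if it is not erased.

Follow the coefficient of $\eta_t$ in $Y_k-Z_{t_k}$ as $k$ increases.

- Up to and including the review at which the entry is written, the coefficient is zero.
- While the entry survives, the coefficient is $c_j-c_{t_k-t}$, which increases to $U_t$.
- From erasure on, the coefficient is $-c_{t_k-t}$, which increases from $-V_t$ towards zero.

Its total variation is at most $2U_t+2V_t$. Therefore
$$\sum_k|\mathrm{err}_k|\le2\sum_t(U_t+V_t)|\eta_t|. \tag{8}$$

Review $k$ erases at most $\delta_k$ entries, and each has $t_k-t\ge\delta_k$. By Lemma 2(i),
$$\sum_tV_t^2\le\sum_k\delta_kc_{\delta_k}^2\le M.$$
By convexity,
$$U_t^2\le c_jU_t\le c_j(c_j-c_{j+1})h_t\le(c_j^2-c_{j+1}^2)h_t.$$
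Gap $k$ is survived by at most one entry in each register $j\ge\delta_k$, and by no other entry. Hence
$$\sum_tU_t^2\le\sum_k\delta_k\sum_{j\ge\delta_k}(c_j^2-c_{j+1}^2)=\sum_k\delta_kc_{\delta_k}^2\le M.$$
The first claim follows from (8) by the Cauchy–Schwarz inequality.

The coefficient of $\eta_t$ in $Y_k$ has total variation at most $2c_{j(t)}$. Since $\sum_tc_{j(t)}^2\le MS$, the second claim follows in the same way. □

### A.6. Proof of Proposition 3

*Feasibility.* Each vector $C_ja_k(j)+Bc_jR_k(j)$ lies in $C_j\Delta$, so $q_k\in C'\Delta$. The increments of $\hat Z$ have norm at most $\varepsilon C/\ell$, so $|\hat Z_{t_k}-\hat Z_{t_{k-1}}|\le2\varepsilon C$. Thus $|u_k|\le2(1+\|B\|)C\le r_0\ell$.

Let $t_k\le t<t_{k+1}$, and let $\lambda\in[0,1]$ be the fraction of $u_k$ carried out by time $t$. Earlier moves are complete because all gaps are at least $\ell$. Summing (1) and using (5) and (6),
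$$y_{t+1}=K_1\varepsilon C\mathbf 1+\lambda q_k+(1-\lambda)q_{k-1}+B\Big[(m-1)\bar\xi^m_t+\hat Z_t-\hat Z_{t_k}+(1-\lambda)(\hat Z_{t_k}-\hat Z_{t_{k-1}})\Big].$$
For $k=0$, read this with $\lambda=1$. The bracket has norm at most $K\varepsilon C$, with $K$ independent of $K_1$. A large enough $K_1$ therefore ensures $y_t\ge\bar d$ for all $t$. The coordinates of $y_t$ sum to $C$.

*Cost along a path.* Let $M$ be the number of reviews in $[1,T]$, and let $F=\sum_{t\le T}|f_t|$. By definition,
$$u_k=\sum_jC_j\big(a_k(j)-a_{k-1}(j)\big)+B\Big(\mathrm{err}_k+\sum_{t_{k-1}<t\le t_k}f_t\Big).$$
Apply (3) to sub-fleet $j$ and multiply by $C_j$. Writing $\eta_t$ into register $j$ adds
$$\frac{c_j^2}{C_j}\,\eta_t'\Lambda\eta_t=\frac S{C'}\,\eta_t'\Lambda\eta_t$$
to the bound, whatever the value of $j$. Each $\eta_t$ is written at most once. Sublinearity of $D$ and Lemma 3 give
$$\sum_{k\le M}D(u_k)\le C'\Phi(\mathbf 1/N)+\frac S{C'}\sum_{t\le T}\eta_t'\Lambda\eta_t+K\sqrt M\,\|\eta\|+KF. \tag{9}$$

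*Expectations.* Lemma 2 gives $S\le\beta L/\pi+K\ln L$ and $\mathbb E\|\eta\|^2\le KLT$. It also gives
$$\mathbb E|f_t|\le\frac{\ell}{\varepsilon C}\,\mathbb E|\bar\xi^m_t-\bar\xi_t^n|^2\le\frac K{\varepsilon^2C}=\frac{KL^{1/2}}C,$$
which is the first bound of the proposition.

The definition of the reviews and Lemma 3 imply
$$\varepsilon CM\le\sum_{k\le M}|\hat Z_{t_k}-\hat Z_{t_{k-1}}|\le(2\sqrt S+4)\sqrt M\,\|\eta\|+F.$$
Hence $M\le(2\sqrt S+4)^2\|\eta\|^2/(\varepsilon C)^2+2F/(\varepsilon C)$, and so $\mathbb EM\le KL^2T/(\varepsilon C)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\sqrt M\,\|\eta\|\big]\le\frac{KL^{3/2}T}{\varepsilon C}=\frac{KL^{7/4}T}C .$$
Finally, $1/C'\le(1+K\varepsilon)/C$. By Lemma 2(ii), the second term of (9) has expectation at most
$$\frac{S^2\theta(\Lambda)T}{C'}\le\frac TC\Big(\frac{\beta^2\theta(\Lambda)L^2}{\pi^2}+KL^{7/4}\Big).\qquad\square$$

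### A.7. Proof of Lemma 4

Let $\mathcal K$ be the set of pairs $(c,Q)$ such that $c\le\lambda\cdot\text{value}$ and $Q\succeq\lambda\Theta$ for some program and some $\lambda>0$. Appending zero requests to a program preserves $\Theta$ and does not lower its value. Mixing two programs of equal length averages their moment matrices and gives at least the average of their values. Thus $\mathcal K$ is a convex cone. It contains every $(c,Q)$ with $c\le0$ and $Q\succeq0$.

Fix $\kappa_2\in(\kappa_1,\kappa)$ and suppose that $\mathcal K$ is disjoint from $\{\kappa_2\}\times\mathcal G$. Separation gives a nonzero pair $(\lambda_0,\Lambda)$ with
$$\lambda_0c\le\operatorname{tr}(\Lambda Q)\ \text{ on }\mathcal K,\qquad\theta(\Lambda)\le\lambda_0\kappa_2 .$$
The first inequality forces $\lambda_0\ge0$ and $\Lambda\succeq0$. If $\lambda_0=0$, the second forces $\Lambda=0$, because $\mathcal G$ contains a positive definite matrix $\Gamma^\circ$. We may therefore take $\lambda_0=1$. Every program then has value at most $\operatorname{tr}(\Lambda\Theta)$.

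We show that $\Lambda$ is admissible. For a finite request set $\mathcal Z\ni0$ and $M\ge0$, define
$$\Phi_{M,\mathcal Z}(a)=\min_{\text{online rules}}\ \max_{z_1,\dots,z_M\in\mathcal Z}\ \sum_{k=1}^M\big[D(a_k-a_{k-1})-z_k'\Lambda z_k\big],\qquad a_0=a.$$
These functions are nonnegative, nondecreasing in $M$ and $\mathcal Z$, and Lipschitz with a common constant.

The online rules form a compact convex set on which the payoff is convex and continuous. By the minimax theorem, the maximizer may instead choose a program first. The firm can then use the optimal positions for that program, paying at most $\max_{q\in\Delta}D(q-a)$ extra for starting at $a$. Hence $\Phi_{M,\mathcal Z}(a)\le\max_{q\in\Delta}D(q-a)$.

It follows that $\Phi=\sup_{M,\mathcal Z}\Phi_{M,\mathcal Z}$ is finite and Lipschitz. For $z\in\mathcal Z$, the dynamic programming recursion gives
$$\min_{\tilde a\in\Delta-Bz}\{D(\tilde a-a)+\Phi_{M,\mathcal Z}(\tilde a)\}\le\Phi_{M+1,\mathcal Z}(a)+z'\Lambda z\le\Phi(a)+z'\Lambda z.$$
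By Dini's theorem, $\Phi_{M,\mathcal Z}$ increases to $\Phi$ uniformly on $\Delta-Bz$, so (2) holds. This gives $\kappa\le\theta(\Lambda)\le\kappa_2$, a contradiction.

Consequently, some program has $\lambda\cdot\text{value}\ge\kappa_2$ and $\lambda\Theta\preceq\hat\Gamma$ for some $\hat\Gamma\in\mathcal G$. Take $\Gamma=(\kappa_1/\kappa_2)\hat\Gamma+(1-\kappa_1/\kappa_2)\Gamma^\circ$ and $\tau=\kappa_2/(\kappa_1\lambda)$. □

### A.8. Proof of Proposition 4

Fix the program, $\tau$ and $\Gamma$ from Lemma 4. Constants may now depend on them. Set
$$\bar h=\Big\lfloor\frac{C^{1+\beta}}{L^5}\Big\rfloor,\qquad H=\sum_{h=\lceil C\rceil}^{\bar h}\frac1h\sim\beta L,\qquad J=\lceil\bar hL^2\rceil,\qquad T_0=\Big\lceil\Big(1+\frac1L\Big)\frac{\tau\pi^2C^2}{H^2}\Big\rceil.$$
Note that $J=O(C^{1+\beta}/L^3)=o(T_0)$.

**Step 1: the peaks.** On the integers, define
$$\psi(t)=\frac1H\sum_{h=\lceil C\rceil}^{\bar h}\frac{(h-|t|)^+}{h^2}.$$
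Then $0\le\psi\le\psi(0)=1$, $\psi(t)=0$ for $|t|\ge\bar h$, and $|\psi(t)-\psi(t-1)|\le2/(HC)$. For $|\omega|\le\pi$, its Fourier transform satisfies
$$0\le|1-e^{i\omega}|^2\hat\psi(\omega)=\frac1H\sum_{h=\lceil C\rceil}^{\bar h}\frac{2(1-\cos h\omega)}{h^2}\le\frac{\pi|\omega|-\omega^2/2}H\le\frac\pi H|1-e^{i\omega}|.$$
The middle inequality extends the sum to all $h\ge1$. The last uses $2\sin(|\omega|/2)\ge|\omega|-|\omega|^3/24$ and $\pi^2<12$. Thus
$$|1-e^{i\omega}|\,|\hat\psi(\omega)|\le\pi/H,\qquad|\hat\psi(\omega)|\le2\bar h. \tag{10}$$

Draw $(z_k)$ from the program. Independently, draw $U$ uniformly from $\{1,\dots,T_0\}$ and $U_0,\dots,U_M$ uniformly from $\{0,\dots,J-1\}$, all mutually independent. Put $t_k=U+2kJ+U_k$. With time read modulo $T_0$, define
$$X_t=C\sum_{k=1}^Mz_k\big[\psi(t-t_k)-\psi(t-1-t_k)\big].$$
Then $|X_t|\le K/L$. The sequence $X=(X_1,\dots,X_{T_0})$ is stationary under cyclic shifts and sums to zero, so it has mean zero.

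Its covariance matrix is block circulant. The discrete Fourier transform reduces it to the diagonal blocks
$$\frac{C^2}{T_0}|1-e^{i\omega}|^2|\hat\psi(\omega)|^2\Big[\Theta+\sum_{k\ne l}\mathbb E(z_kz_l')\,\mathbb Ee^{-i\omega(t_k-t_l)}\Big],\qquad\omega\in\frac{2\pi}{T_0}\mathbb Z.$$
The block at $\omega=0$ vanishes. At the other frequencies, $|\mathbb Ee^{i\omega U_k}|\le2/(J|1-e^{i\omega}|)$. By (10), the terms with $k\neq l$ then contribute a matrix of norm at most $KC^2\bar h^2/(T_0J^2)\le K/L^2$. The term with $\Theta$ is at most $\Gamma/(1+1/L)$. Since $\Gamma\succ0$, for large $C$ we obtain
$$\operatorname{Cov}(X)\preceq I\otimes\Gamma. \tag{11}$$

**Step 2: exact covariances.** We construct a centered vector $V$, independent of $X$, such that $\operatorname{Cov}(V)=I\otimes\Gamma-\operatorname{Cov}(X)$ and $\mu+X_t+V_t\in(\underline d,\bar d)$.

By Assumption 2 and Carathéodory's theorem, some finitely supported distribution on the open box has mean $\mu$ and covariance $\Gamma$. Let $\zeta=(\zeta_1,\dots,\zeta_{T_0})$ consist of independent centered copies. The convex hull $\mathcal Q$ of the support of $\zeta_1$ contains $0$, and $\mu+\mathcal Q$ is a compact subset of the open box.

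Put $Q=I\otimes\Gamma^{1/2}$ and $A=Q^{-1}\operatorname{Cov}(X)Q^{-1}$. By (11), $0\preceq A\preceq I$. The vector
$$V^1=Q(I-A)^{1/2}Q^{-1}\zeta$$
has the required covariance, and $|V^1|^2\le KT_0$. Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$, we also have $\operatorname{Cov}(\zeta-V^1)\preceq\operatorname{Cov}(X)$.

Each coordinate of $\zeta-V^1$ is thus a sum $\sum_tg_t'\zeta_t$ with variance at most $K/L^2$. As $\Gamma\succ0$, this implies $\sum_t|g_t|^2\le K/L^2$. Fix $\delta>0$. By Hoeffding's inequality, the event $\mathcal B=\{\|\zeta-V^1\|_\infty>\delta\}$ has probability at most $2NT_0e^{-\delta^2L^2/K}$. This decays faster than any power of $C$.

Let $\bar v=\mathbb E[V^11_{\mathcal B}]$ and $V^2=V^11_{\mathcal B^c}+\bar v$. Then $V^2$ is centered and $|\bar v|\to0$. The matrix
$$\operatorname{Cov}(V^1)-\operatorname{Cov}(V^2)=\mathbb E[V^1(V^1)'1_{\mathcal B}]+\bar v\bar v'$$
is positive semidefinite, with trace $\nu\to0$. It is the covariance of a symmetric vector $V^3$ of norm $\sqrt\nu$: choose a unit eigenvector with probability proportional to its eigenvalue and multiply it by $\pm\sqrt\nu$. If $\nu=0$, take $V^3=0$.

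Let $V=V^2+V^3$, with the two terms independent. Every $V_t$ lies within $\delta+o(1)$ of $\mathcal Q$ in the maximum norm. For small $\delta$ and large $C$, the demands $d_t=\mu+X_t+V_t$ therefore lie in the open box. Their covariance matrix is exactly $I\otimes\Gamma$. Independent copies of this block define $\mathbb P\in\mathbb U$.

**Step 3: the cost.** Fix a policy and a block, and measure time from the start of the block. The event $U\le T_0-(2M+2)J$ has probability $1-o(1)$, and on it no peak wraps around. On this event let $I_k=(t_{k-1},t_k]$, and otherwise let all $I_k$ be empty.

On the event, $\bar h\le J<|I_k|<3J$. Hence $\sum_{t\in I_k}X_t=C(z_k-z_{k-1})$, and the demands up to time $t_k$ do not involve $z_{k+1},\dots,z_M$.

Condition on the earlier blocks, on $V$, and on $U,U_0,\dots,U_M$. This does not change the distribution of the requests. The positions
$$a_k=y_{t_k+1}/C-Bz_k$$
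lie in $\Delta-Bz_k$ and depend only on $z_1,\dots,z_k$. Their conditional expected cost is therefore at least $\kappa_1\tau$. By (1),
$$C(a_k-a_{k-1})=\sum_{t\in I_k}v_t+B\sum_{t\in I_k}V_t.$$
The vector $V$ is independent of the intervals, and $\operatorname{Cov}(V)\preceq I\otimes\Gamma$. So the last term has expected norm at most $K\sqrt J=o(C)$. Consequently,
$$\mathbb E\sum_kD\Big(\sum_{t\in I_k}v_t\Big)\ge(1-o(1))\kappa_1\tau C.$$
Dividing by $T_0\sim\tau\pi^2C^2/(\beta L)^2$ completes the proof. □

### A.9. Proof of Theorem 1 and Corollary 1

Take $\beta=1$ and any admissible $\Lambda$. Under the sub-fleet policy, at most one installment is active in each period, and $\widetilde W(u_k/\ell)=D(u_k)/\ell$ by Lemma 1(i). Since $\widetilde W$ is Lipschitz, (6) gives
$$\sum_{t\le T}\widetilde W(v_t)\le\sum_{k\ge1:\,t_k\le T}D(u_k)+K\sum_{t\le T}\big(|\bar\xi^n_t|+|f_t|\big).$$
Here $\mathbb E|\bar\xi_t^n|\le K/\sqrt n=K/C$. Lemma 1(ii) and Proposition 3 yield
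$$\mathcal E(C,\mathbb V)\le\frac{\theta(\Lambda)L^2}{\pi^2C}+\frac{KL^{7/4}}C.$$
Let $C\to\infty$, and then take the infimum over $\Lambda$.

The lower bound is trivial if $\kappa=0$. Otherwise, $\widetilde W\ge D\ge0$ and sublinearity show that the sum of $\widetilde W(v_t)$ over a block is at least $\sum_kD(\sum_{t\in I_k}v_t)$. Apply Proposition 4 and Lemma 1(ii), and let $\kappa_1\uparrow\kappa$. This proves (4).

If $P^*$ is a point, then $D=0$ and $\widetilde W(v)\le K(|v|-r_0)^+\le K|v|^2$. Start from $y_1=C\mathbf 1/N$ and use $v_t=-B\bar\xi^h_t$, where $h=C/K_2$ for a large constant $K_2$. By (5), $y_t\ge\bar d$ for all $t$. By Lemma 2(ii), $\mathbb E\widetilde W(v_t)\le K/C$.

For the corollary, $P^*=P$ is a segment with $g=\frac12(s_{12}+s_{21})(-1,1)'$. Thus $\operatorname{osc}(g)=s_{12}+s_{21}$ and $g'Bz=(s_{12}+s_{21})(\alpha_{12}z_1-\alpha_{21}z_2)$. Proposition 2 gives $\kappa=(s_{12}+s_{21})\sigma^2/2$, and Proposition 1(i) gives the ratio. □

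### A.10. Proof of Theorem 2

Let $b^1=-B\mu^1$, so that $b=C^{-\beta}b^1$. Let $\phi^0$ be the unique maximizer of $\phi'b^1$ over $P$. Use the same $\phi^0$ for the balanced network, whose game then has cost $D(v)=W(v)-(\phi^0)'v$. For the actual network, $\widetilde W(v)=D(b+v)$.

Propositions 3 and 4 are statements about the centered dynamics (1), and they apply with this $D$. Indeed, the $\xi_t$ remain uniformly bounded, and shifting the mean by $o(1)$ keeps the demands of Appendix A.8 in the open box.

Lemma 1(i), applied to $b^1$, gives $D(b^1+x)\le K|x|^2$. By homogeneity, $D(b+x)\le KC^\beta|x|^2$. Under the sub-fleet policy with $n=C^{1+\beta}$, sublinearity therefore gives
$$\sum_{t\le T}\widetilde W(v_t)\le\sum_{k\ge1:\,t_k\le T}D(u_k)+K\sum_{t\le T}\big(C^\beta|\bar\xi^n_t|^2+|f_t|\big).$$
Since $C^\beta\,\mathbb E|\bar\xi^n_t|^2\le K/C$, Proposition 3 gives the upper bound.

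For the lower bound,
$$\sum_{t\in I_k}\widetilde W(v_t)\ge D\Big(\sum_{t\in I_k}v_t\Big)-KC^{-\beta}|I_k|.$$
The subtracted terms total $O(C/L^3)$ per block, which is $O(1/(CL))$ per period. Proposition 4 completes the proof. □

### A.11. Proof of Theorem 3

Fix $\delta\in(0,1)$. Constants may depend on $\delta$.

*Upper bound.* Since $\Gamma_h\preceq KhI$, the bounds on $\mathbb E|\bar\xi^h_t|^2$, $\mathbb E\|\eta\|^2$ and all error terms in Appendices A.6 and A.9 remain valid. For the main term, use $\operatorname{tr}(\Lambda\Gamma_h)\le(\theta(\Lambda)+\delta)h+K$ in (7). Fewer than $T+h$ intervals of length $h$ meet $[1,T]$, and $\sum_h\lambda_h=A_0-A_1\le c_0^2\le1$. Hence
$$\sum_{t\le T}\mathbb E\,\eta_t'\Lambda\eta_t\le(\theta(\Lambda)+\delta)ST+K(T+S).$$
Substituting this in (9) gives the upper bound with $\theta(\Lambda)+\delta$ in place of $\kappa$. Let $\delta\downarrow0$ and take the infimum over $\Lambda$.

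*Lower bound.* Assume $\kappa>0$. Apply Lemma 4 and Step 1 of Appendix A.8 to the set $\{(1-\delta)\Gamma\}$, whose game value is $(1-\delta)\kappa$. Neither uses the attainability condition in Assumption 2. Take $d_t=\mu+X_t$, which lies in the box for large $C$.

By (11) and the independence of blocks, a window of length $h$ has covariance at most $(1-\delta)h\Gamma$. This is at most $\Gamma_h$ for all $h$ beyond some fixed $h_0$. For $h\le h_0$, the covariance is at most $(Kh_0/L)^2I\preceq\Gamma_h$ when $C$ is large. The distribution therefore belongs to $\mathbb A$. Step 3 applies with $V=0$, and letting $\delta\downarrow0$ gives (4). □
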